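# Projected Model Counting by Treewidth: q-Horn Backdoors and a Classification of Boolean Constraint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected model counting (PMC) asks how many assignments to a chosen set of variables extend to a model of a Boolean formula. Fichte, Hecher, Morak and Woltran solved it in time $O(2^{2^{k+4}}n^2)$ for primal treewidth $k$, and proved a double exponential lower bound under the exponential time hypothesis (ETH). We refine both bounds. First, we solve PMC in time $2^{O(2^hk\log k)}n^{O(1)}$ when given $h$ non-projected variables whose instantiation always makes the formula q-Horn on the other non-projected variables. Second, we classify all finite Boolean constraint languages. Affine languages take polynomial time. Every other language takes time $2^{O(f(k))}n^{O(1)}$, where $f(k)$ is $k$, $k\log k$ or $2^k$ according to an explicit criterion. In each of these three cases, and for unrestricted CNF formulas, the exponent can be lowered to $o(f(k))$ *if and only if* #SAT can be solved in time $2^{o(w)}n^{O(1)}$ at width $w$. Here decompositions are part of the input and little-o is effective. The lower bounds therefore hold if FPT ≠ W[1]. They do not need ETH, whose refutation has recently been reported.

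## 1 Introduction

Many questions in probabilistic reasoning and reliability reduce to *model counting* (#SAT). Such encodings usually contain auxiliary variables whose values should not be counted. *Projected model counting* (PMC) accounts for this by counting only the restrictions of the models to a set $P$ of *projection variables*.

On formulas of primal treewidth $k$, dynamic programming (DP) solves #SAT in time $2^kn^{O(1)}$ [21]. For PMC, Fichte, Hecher, Morak and Woltran [12] obtained time $O(2^{2^{k+4}}n^2)$ and excluded time $2^{2^{o(k)}}n^{o(k)}$ under ETH. The journal version [13] has the same bounds. Capelli and Mengel [8] extended the double exponential upper bound to incidence treewidth and to further quantifier blocks.

These results leave two questions open. The first is which formulas cause the second exponential. The classical complexity of counting with quantified Boolean constraints has been classified [2], but that classification does not describe the dependence on treewidth. The second is which assumption the lower bound really needs. Subexponential algorithms for 3-SAT were reported in 2026 (see [18, 19]). In response, Lampis and Vasilakis [18] proposed proving that lower bounds are *equivalent* to basic hypotheses.

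**New Contributions.**

1. We give an algorithm for PMC with runtime $2^{O(2^hk\log k)}n^{O(1)}$, where $h$ is the size of a given backdoor to formulas that are q-Horn on their auxiliary variables (Theorem 1). Projection variables may occur arbitrarily. In particular, the time is $2^{O(k\log k)}n^{O(1)}$ if every clause has at most two auxiliary literals, or if every clause has at most one positive auxiliary literal. A matching reduction shows that the product $2^h\cdot k\log k$ is necessary unless FPT = W[1] (Theorem 2 and Corollary 1).

2. We determine the dependence on treewidth for every finite Boolean constraint language (Theorem 3). The first applicable row gives the runtime, up to a polynomial factor.

   | Language | Runtime |
   |---|---|
   | affine | polynomial |
   | bijunctive, IHSB− or IHSB+ | $2^{O(k)}$ |
   | Horn or dual Horn | $2^{O(k\log k)}$ |
   | any other language; also unrestricted CNF | $2^{O(2^k)}$ |

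3. With decompositions given, each of the last three exponents is optimal *if and only if* #SAT has no $2^{o(w)}n^{O(1)}$ algorithm at width $w$ (Corollary 2). For unrestricted CNF we do not lower the worst-case upper bound. We do strengthen the lower bound of [12] in three ways. The excluded dependence on $k$ grows from $2^{2^{o(k)}}$ to $2^{o(2^k)}$, the bound holds for every language in the last row, and its assumption is necessary.

The counters in our algorithm are the intersection counts of [12]. The new point is that they are needed only for very special sets of interpretations, which we call *grids*. For Horn formulas grids are chains, and restricting inclusion–exclusion to chains goes back to Narushima [20].

The reduction combines two known ideas. Logarithmically many variables can address a position in a bag, as in the QBF lower bounds [14, 17]. An ordering of $k$ objects can store $k\log k$ bits, as in the lower bounds for directed feedback vertex set [5] and for normal logic programs [15].

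## 2 Preliminaries

We write $[\varphi]$ for the truth value of a statement $\varphi$. Logarithms are binary.

**Satisfiability.** A *formula* $F$ is a set of non-tautological clauses over a specified set $V$ of variables. An *interpretation* is identified with its set of true variables. For a partial assignment $\beta$, the formula $F|_\beta$ results from deleting satisfied clauses and false literals. The formula $F-B$ results from deleting the variables in $B$ and all their literals.

**Projected Model Counting.** Let $P\subseteq V$. The variables in $Y=V\setminus P$ are *auxiliary*. A *projected model* is a set $M\cap P$ with $M\models F$. The problem PMC asks for their number $\mathrm{pmc}(F,P)$.

A *valuation* gives each auxiliary literal a weight in $\{0,\frac12,1\}$ so that complementary literals have total weight $1$. Projection literals have weight $0$. We call $F$ *q-Horn outside $P$* if, under some valuation, every clause has total weight at most $1$. For $P=\emptyset$ this is the class of q-Horn formulas [6]. A suitable valuation can be found in polynomial time if one exists [7].

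After flipping the signs of some auxiliary variables, $Y$ splits into two sets $H$ and $K$. A positive literal over $H$ has weight $1$, a negative one has weight $0$, and every literal over $K$ has weight $\frac12$.

Following [23], we call $B\subseteq Y$ a *backdoor* if $F|_\beta$ is q-Horn outside $P$ for every assignment $\beta$ to $B$. The valuation may depend on $\beta$.

**Example 1.** Let $F=\{a\vee b\vee p,\ \neg a\vee\neg b\vee p,\ \neg a\vee q,\ \neg b\vee q\}$ and $P=\{p,q\}$. There are seven models and three projected models, namely $\{p\}$, $\{q\}$ and $\{p,q\}$. The formula is q-Horn outside $P$ with $K=\{a,b\}$.

**Constraint Languages.** A *language* $\Gamma$ is a finite set of Boolean relations. $\mathrm{PMC}(\Gamma)$ is PMC for conjunctions of constraints $R(x_1,\dots,x_r)$ with $R\in\Gamma$. Variables may repeat, and constants are not allowed.

A language is *affine*, *bijunctive* or *Horn* if each of its relations is definable by linear equations modulo 2, by clauses of length at most two, or by clauses with at most one positive literal, respectively. It is *IHSB−* if positive unit clauses, implications $x\to y$ and negative clauses suffice. Exchanging 0 and 1 turns Horn into *dual Horn* and IHSB− into *IHSB+*.

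We say that $\Gamma$ *expresses* a relation if the relation is defined by an existentially quantified conjunction of $\Gamma$-constraints, equalities, and constraints $x=0$ or $x=1$. We use the following known facts.

**Proposition 1.**

(a) If $\Gamma$ is not affine, it expresses one of $x\vee y$, $\neg x\vee\neg y$ and $x\to y$ [9].

(b) If $\Gamma$ is Horn but not IHSB−, it expresses every Horn clause (Post's lattice; see [4, 10]).

(c) If $\Gamma$ is not affine, bijunctive, Horn or dual Horn, it expresses every relation [22].

**Tree Decompositions and Treewidth.** A *tree decomposition* (TD) of a formula is a rooted tree with a bag $\chi(t)\subseteq V$ at each node $t$. The variables of each clause or constraint lie in a common bag, and the nodes containing any given variable form a nonempty subtree. The *width* is the largest bag size minus one. The *(primal) treewidth* is the minimum width.

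In a *nice* TD, the root and the leaves have empty bags, and each non-leaf node has one of four types:

- an *introduce* node adds one variable to the bag of its only child;
- a *removal* node removes one variable from the bag of its only child;
- a *join* node has two children with the same bag as itself;
- a *clause* node has one child with the same bag, and is labelled by a clause over that bag.

Each clause labels exactly one node. A TD can be made nice in polynomial time without increasing its width.

Instances come with a TD, which counts towards the input size $n$. "Width $k$" means that this TD has width at most $k$, where $k\ge2$. Our upper bounds do not depend on this convention, since a TD of width $O(k)$ can be found in time $2^{O(k)}n$ [16], and an optimal one in time $2^{O(k^3)}n$ [3].

**Observation 1.**

(a) At the cost of adding 2 to the width, a formula can be turned into 3-CNF so that either the model count is preserved, or the projected models and the Horn property are preserved.

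(b) Suppose two variables share a bag and agree in all models. Identify them, and make the result a projection variable if either was one. This preserves pmc and does not increase the width.

*Proof.* For (a), write a long clause as $\ell_1\vee\dots\vee\ell_r$, with a positive literal last if there is one. Replace it by $\ell_1\vee z_1$, the clauses $\neg z_{i-1}\vee\ell_i\vee z_i$ for $1<i<r$, and $\neg z_{r-1}\vee\ell_r$, with new auxiliary variables $z_i$. Attach a path of bags, each holding the variables of the old clause and two consecutive $z_i$. Adding $z_i\to\neg\ell_i$ and $z_i\to z_{i-1}$ determines the new variables and so preserves the model count.

For (b), the projected models correspond bijectively, and the union of two intersecting subtrees is a subtree. ∎

**Computational Complexity.** As in [18, 19], little-o is effective: $o(f)$ means $O(f/g)$ for a computable, nondecreasing and unbounded function $g$. Our lower bounds use the following hypothesis.

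> **#tw-ETH.** #SAT at width $w$ cannot be solved in time $2^{o(w)}n^{O(1)}$.

It follows from the pathwidth ETH of [18], which makes the same assertion about deciding 3-SAT on path decompositions. That hypothesis in turn follows from FPT ≠ W[1] [18].

## 3 Dynamic Programming on TDs for SAT

We recall the tables of the SAT algorithm of Samer and Szeider [21], with the projection variables held fixed.

Let $t$ be a node of a nice TD. Let $V_{\le t}$ and $F_{\le t}$ be the variables and clause labels in the subtree of $t$. Put $P_{\le t}=P\cap V_{\le t}$ and $Y_t=Y\cap\chi(t)$. For $A\subseteq P_{\le t}$ define
$$\tau_t(A)=\{M\cap Y_t : M\subseteq V_{\le t},\ M\models F_{\le t},\ M\cap P=A\}.$$
At the root, $\emptyset\in\tau_t(A)$ holds exactly if $A$ is a projected model.

For a family $R$ of interpretations, let $R-a=\{J\setminus\{a\}:J\in R\}$. With $t'$ and $t''$ denoting children, the tables obey these rules.

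- *Leaf:* $\tau_t(\emptyset)=\{\emptyset\}$.
- *Introduce $a$:* $\tau_t(A)=\{J\subseteq Y_t: J\setminus\{a\}\in\tau_{t'}(A\setminus\{a\})\}$.
- *Remove $a$:* $\tau_t(A)=\tau_{t'}(A)-a$.
- *Clause $c$:* $\tau_t(A)=\{J\in\tau_{t'}(A): J\cup(A\cap\chi(t))\models c\}$.
- *Join:* $\tau_t(A)=\tau_{t'}(A\cap P_{\le t'})\cap\tau_{t''}(A\cap P_{\le t''})$.

**Observation 2.** If $F$ is q-Horn outside $P$, then each $\tau_t(A)$ is the set of models of a formula over $Y_t$ whose clauses have weight at most $1$.

*Proof.* Substitute $A$ into $F_{\le t}$, and eliminate the auxiliary variables outside the bag by resolution. The two resolved literals have total weight $1$, so each resolvent has weight at most $1+1-1$. ∎

**Remark 1.** There can still be doubly exponentially many different tables. Take $k$ auxiliary variables. For each set $Z$ of $\lfloor k/2\rfloor$ of them, take the Horn clause $\neg p_Z\vee\bigvee_{y\in Z}\neg y$, with its own projection variable $p_Z$. The treewidth is at most $k$, and different sets $A$ induce different relations on the auxiliary variables. So it does not suffice to group the sets $A$ by their tables.

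## 4 Counting Projected Models by Dynamic Programming

We first assume that $F$ is q-Horn outside $P$, with $Y=H\cup K$. For a family $\sigma$ of bag interpretations, we count the sets $A$ with $\sigma\subseteq\tau_t(A)$. We do so only for families of the following shape.

**Definition 1.** A *grid* $\sigma$ on $X\subseteq Y$ has *directions* $0,\dots,r$ with *lengths* $m_0,\dots,m_r\ge0$. Each $y\in X$ has a *label* $(j_y,i_y,s_y)$ with $0\le j_y\le r$, $0\le i_y\le m_{j_y}+1$ and $s_y\in\{0,1\}$. We require:

1. $j_y=s_y=0$ for $y\in H$, and $j_y\ge1$ for $y\in K$;
2. each direction $j\ge1$ occurs in a label, and each *step* $(j,i)$ with $0\le j\le r$ and $1\le i\le m_j$ equals some $(j_y,i_y)$.

A *point* is a vector $z$ in the *box* $\prod_j\{0,\dots,m_j\}$. It defines the interpretation $J(z)$ in which $y$ has the value $[z_{j_y}\ge i_y]\oplus s_y$. In set notation, $\sigma$ stands for the family of all $J(z)$.

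Thus each variable depends on one coordinate and changes its value at most once along it. Condition 2 gives $r\le|X|$ and $\sum_jm_j\le|X|$. The only grid on $\emptyset$ is $\{\emptyset\}$.

For $a\in X$, the family $\sigma-a$ is again a grid. To obtain it, delete the label of $a$. If a step $(j,i)$ becomes unused, decrement $m_j$ and all $i_y>i$ in direction $j$. If a direction $j\ge1$ becomes unused, delete it and renumber. For $a\notin X$ we have $\sigma-a=\sigma$.

We also need to add a variable to a grid.

**Definition 2.** Let $\sigma$ be a grid on $X$, let $a\in Y\setminus X$, and let $(j,s)$ be allowed for $a$ by Condition 1. For $0\le i\le m_j+1$, the *lift* $\sigma_i^{j,s}$ is obtained by giving $a$ the label $(j,i,s)$. Define the formal signed sum
$$L^{j,s}=\sum_{i=0}^{m_j+1}\sigma_i^{j,s}\;-\;\sum_{i=0}^{m_j}\bigl(\sigma_i^{j,s}\cup\sigma_{i+1}^{j,s}\bigr).$$
For $a\in K$, let $L^*$ be the sum $L^{r+1,0}$ formed after appending a new direction $r+1$ of length $0$. Finally, put
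$$\Lambda_a(\sigma)=\begin{cases}L^{0,0}&\text{if }a\in H,\\[2pt] L^*+\displaystyle\sum_{j=1}^{r}\sum_{s\in\{0,1\}}\bigl(L^{j,s}-L^*\bigr)&\text{if }a\in K.\end{cases}$$

Every term is a grid on $X\cup\{a\}$. Indeed, $\sigma_i^{j,s}\cup\sigma_{i+1}^{j,s}$ arises by doubling the layer $z_j=i$: increment $m_j$ and all $i_y>i$ in direction $j$, and give $a$ the label $(j,i+1,s)$. The three terms of $L^*$ set $a$ to $1$, set $a$ to $0$, and leave $a$ free. In total, $\Lambda_a(\sigma)$ has $O(|X|+1)$ terms, each with sign $\pm1$.

A *row* at $t$ is a pair $(Q,\sigma)$, where $Q\subseteq P\cap\chi(t)$ and $\sigma$ is a grid on $Y_t$. Listing 1 computes a counter for every row, from the leaves upward. The output is the counter of the only row at the root.

> **Listing 1.** Table algorithm GRID. For each row $(Q,\sigma)$ at $t$, the counter $\iota_t(Q,\sigma)$ is:
>
> 1. *Leaf:* $1$.
> 2. *Introduce $a$:* $\iota_{t'}(Q\setminus\{a\},\sigma-a)$.
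> 3. *Clause $c$:* $\iota_{t'}(Q,\sigma)$ if $Q\cup J\models c$ for all $J\in\sigma$, and $0$ otherwise.
> 4. *Join:* $\iota_{t'}(Q,\sigma)\cdot\iota_{t''}(Q,\sigma)$.
> 5. *Remove $a\in P$:* $\iota_{t'}(Q,\sigma)+\iota_{t'}(Q\cup\{a\},\sigma)$.
> 6. *Remove $a\in Y$:* the sum of $\pm\iota_{t'}(Q,\rho)$ over the terms $\pm\rho$ of $\Lambda_a(\sigma)$.

The test in Line 3 does not require listing $\sigma$. Falsifying an auxiliary literal puts an upper or a lower bound on one coordinate of $z$. The test succeeds exactly if $Q$ satisfies a projection literal of $c$, or these bounds have no solution in the box.

**Example 2.** In Example 1, consider removing $a$ after all clauses have been processed, with $b$ still in the bag. Let $\sigma=\{\emptyset,\{b\}\}$, where $b$ has the label $(1,1,0)$.

For $A=\{q\}$, the child table is $\{\{a\},\{b\}\}$. The only term of $\Lambda_a(\sigma)$ that it contains is $\sigma_1^{1,1}$, so $A$ is counted once. For $A=\{p,q\}$, the child table contains every term. Then $L^*$ contributes $2-1$ and each $L^{1,s}$ contributes $3-2$, so $A$ is again counted once.

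**Backdoors.** Let $B$ be a backdoor, and take a nice TD of $F-B$ with a clause node for each clause of $F$. For a nonempty set $S$ of assignments to $B$, we run GRID *simultaneously* on the formulas $F|_\beta$ with $\beta\in S$.

A row is now $(Q,(\sigma_\beta)_{\beta\in S})$, where $\sigma_\beta$ is a grid with respect to the valuation and sign flips of $F|_\beta$. Line 2 acts on each grid. Line 3 requires the test for $c|_\beta$ to succeed for every $\beta\in S$ that does not satisfy $c$. Line 6 sums over all choices of one term from each $\Lambda_a(\sigma_\beta)$, with the product of their signs. The other lines are unchanged.

With $N_S$ denoting the counter at the root, the output is
$$\sum_{S\ne\emptyset}(-1)^{|S|-1}N_S.\tag{1}$$

## 5 Runtime (Upper and Lower Bounds)

### 5.1 Formulas with a Backdoor

**Theorem 1.** Given an instance $(F,P)$, a backdoor $B$ of size $h$ and a TD of $F-B$ of width $k$, one can compute $\mathrm{pmc}(F,P)$ in time $2^{O(2^hk\log k)}n^{O(1)}$.

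*Proof.* A grid on a bag is described by $O(k)$ numbers of size $O(k)$, so there are $2^{O(k\log k)}$ such grids. A simultaneous run has at most $2^h$ grids per row, and hence $2^{O(2^hk\log k)}$ rows per node. Each counter is a sum of $O(k)^{2^h}$ child counters or a product of two. There are fewer than $2^{2^h}$ sets $S$. Theorem 4 below shows that the counters lie between $0$ and $2^{|P|}$ and that (1) is correct. ∎

The next theorem shows that these instances can simulate #SAT at a width proportional to the exponent in Theorem 1.

**Theorem 2.** There are constants $\delta>0$ and $k_0$ with the following property. Let $k\ge k_0$ and $h\ge0$, and let $E$ be a #SAT instance of size $n$ and width $w\le\delta\,2^hk\log k$. In time $(nk2^h)^{O(1)}$ one can compute an integer $N$, an instance $(F,P)$, a set $B$ of $h$ auxiliary variables and a TD of $F-B$ of width $k$ such that:

- $E$ has exactly $N-\mathrm{pmc}(F,P)$ models;
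- each clause of $F-B$ has at most one positive auxiliary literal.

In particular, $B$ is a backdoor.

*Proof.* By Observation 1(a), assume that $E$ is in 3-CNF and has a nice TD of width $w+2$. Put $b=\lceil\frac12\log k\rceil$ and $d=2^b\le2\sqrt k$.

*Step 1: registers and tests.* Give each node a private copy of its bag. Cut this copy into at most $\lceil(w+3)/b\rceil$ *registers* of at most $b$ bits. The value of a register lies in $\{0,\dots,d-1\}$. We use the following *tests*, each on at most three registers:

- for each tree edge and each variable in both of its bags, the two copies agree;
- for each clause node, the copies at that node satisfy the clause;
- for each register, a test on that register which always succeeds.

The register assignments that pass all tests correspond bijectively to the models of $E$.

From now on, let $\chi(t)$ consist of the registers of $t$ and of its parent. These bags form a TD of the tests, with bag size at most $\kappa=2\lceil(w+3)/b\rceil$. Replace nodes by paths of copies, so that each test sits at its own node, whose bag contains its registers. Nodes still have at most two children.

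Going down from the root, colour the registers greedily with $\kappa$ colours so that the colours in each bag are distinct. Group the colours by their residue modulo $2^h$. This partitions the registers into classes $W_\beta$, $\beta\in\{0,1\}^h$. Each class has at most $\kappa'=\lceil\kappa/2^h\rceil$ registers per bag.

*Step 2: claims.* For the test at $t$, take a set $P_t$ of at most $3b$ new projection variables. They spell out a *claimed value* for each register of the test. If $t$ has no test, let $P_t=\emptyset$. Put $P=\bigcup_tP_t$.

Let $D$ be the formula that forbids, by one clause each, the assignments to $P_t$ that fail the test at $t$. Let $N$ be the number of models of $D$. This number is a product over the tests and is easy to compute.

A register is *disputed* under $A\subseteq P$ if two tests claim different values for it. The models of $D$ with no disputed register correspond bijectively to the models of $E$. So it suffices to construct $F$ whose projected models are the models of $D$ with a disputed register.

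*Step 3: detecting a dispute in one class.* Fix $\beta$. We use the auxiliary variables $e_0,\dots,e_d$, variables $e_{j,t}$ for $0\le j<d$, a variable $u$ for each register $u\in W_\beta$, and variables $u_t$ for $u\in W_\beta\cap\chi(t)$. Let $\mathrm{top}(u)$ be the highest node containing $u$, and let $t'$ range over the children of $t$. Consider the rules
$$
\begin{aligned}
e_0&\leftarrow\top, &\qquad e_{j,t}&\leftarrow\bigwedge_{t'}e_{j,t'}\ \wedge\bigwedge_{u\in W_\beta:\ t\text{ claims }u=j}u,\\
e_{j+1}&\leftarrow e_j\wedge e_{j,\mathrm{root}}, &\qquad u_t&\leftarrow\bigwedge_{t':\,u\in\chi(t')}u_{t'}\ \wedge\bigwedge_{j:\ t\text{ claims }u=j}e_j,\\
u&\leftarrow u_{\mathrm{top}(u)}.
\end{aligned}
$$
The rules in the right column depend on $A\cap P_t$. For each such rule and each assignment to $P_t$, write the corresponding clause. Add to it the literals over $P_t$ that are false under this assignment. Let $G_\beta$ consist of these clauses, the rules in the left column, and $\neg e_d$.

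Under a fixed $A$, every auxiliary variable is the head of exactly one rule, and $G_\beta$ is satisfiable exactly if $e_d$ is not derivable.

Suppose that no register of $W_\beta$ is disputed. Once $e_j$ is derived, so is every $u\in W_\beta$ with claimed value $j$. Then all $e_{j,t}$ are derived, and hence $e_{j+1}$. By induction $e_d$ is derivable.

Suppose instead that some $u\in W_\beta$ has claimed values $j<j'$. A derivation of $e_{j+1}$ needs $u$ first, and a derivation of $u$ needs $e_{j'}$ first. Moreover, $e_{j'}$ either equals $e_{j+1}$ or needs it. So $e_{j+1}$ is not derivable, and neither is $e_d$.

Thus $G_\beta$ is satisfiable under $A$ exactly if $W_\beta$ contains a disputed register.

The formula $G_\beta$ has a TD on the same tree. The bag at $t$ contains $P_t$, all $e_j$, $e_{j,t}$ and $e_{j,t'}$, and the existing variables $u,u_t,u_{t'}$ for $u\in W_\beta\cap\chi(t)$. It has at most $\lambda=4d+1+4\kappa'$ auxiliary variables.

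*Step 4: sharing variables between classes.* Take new auxiliary variables $y_{t,1},\dots,y_{t,\lambda}$ for each node $t$, and a set $B$ of $h$ further auxiliary variables. For each $\beta$ do the following.

- At each node $t$, name the auxiliary variables in the bag of $G_\beta$ injectively by variables $y_{t,i}$.
- Rewrite each clause of $G_\beta$ with the names at one node whose bag contains it.
- For each tree edge and each auxiliary variable in both bags, add two implications that equate its two names.
- Add to all these clauses the $h$ literals over $B$ that are false under $\beta$.

Let $F$ consist of $D$ and all resulting clauses. For each $\beta$, the formula $F|_\beta$ has the same projected models as $D\cup G_\beta$. Hence $F$ has the required projected models. Its clauses have the required form.

The sets consisting of $P_t$ and the $y$-variables of $t$ and of its parent form a TD of $F-B$. For an absolute constant $C\ge 1$, its width is at most
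$$3b+2\lambda\le C\Bigl(\sqrt k+\frac{w}{2^h\log k}\Bigr).$$
This is at most $k$ for $\delta=1/(2C)$ and $k_0=\lceil4C^2\rceil$. Since $2^{|P_t|}\le d^3$, the construction takes the stated time. ∎

**Corollary 1.** Assume #tw-ETH. The exponent in Theorem 1 cannot be replaced by $o(k\log k)$ for any fixed $h$, by $o(2^h)$ for any fixed $k\ge k_0$, or by $o(k^2\log k)$ for $h=\lceil\log k\rceil$. In particular, it cannot be replaced by $O(2^h+k\log k)$.

*Proof.* Given a #SAT instance of width $w$, take the least admissible value of the free parameter with $\delta\,2^hk\log k\ge w$. Then $2^hk\log k=O(w)$, and Theorem 2 gives a polynomial-time reduction. ∎

### 5.2 Constraint Languages

For a language $\Gamma$ that is not affine, define $f_\Gamma$ by the first applicable case:
$$f_\Gamma(k)=\begin{cases}k&\text{if $\Gamma$ is bijunctive, IHSB− or IHSB+},\\ k\log k&\text{if $\Gamma$ is Horn or dual Horn},\\ 2^k&\text{otherwise.}\end{cases}$$

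**Theorem 3.** Let $\Gamma$ be a finite Boolean constraint language. If $\Gamma$ is affine, then $\mathrm{PMC}(\Gamma)$ is solvable in polynomial time. Otherwise the following hold with $f=f_\Gamma$.

(a) $\mathrm{PMC}(\Gamma)$ at width $k$ is solvable in time $(nf(k))^{O(1)}$ with at most two calls to #SAT at width $O(f(k))$.

(b) #SAT at width $w$ is solvable in polynomial time with at most two calls to $\mathrm{PMC}(\Gamma)$ at a width $k$ with $f(k)=O(w)$.

Both statements also hold for PMC on unrestricted CNF formulas, with $f(k)=2^k$.

We prepare the proof with three lemmas. The first uses the completion of an acyclic program, together with the propagation argument for 2-SAT from [11].

**Lemma 1.** Let $F$ have width $k$. Suppose that $F$ is in 2-CNF, or that each clause is an IHSB− clause or a clause over $P$. Then a formula of width $O(k)$ with exactly $\mathrm{pmc}(F,P)$ models can be computed in polynomial time.

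*Proof.* Consider the second case first. By Observation 1(b), contract the strongly connected components of the digraph of implications. The digraph is then acyclic. For each auxiliary variable $y$, add the requirement
$$y\leftrightarrow\Bigl([\,y\text{ is a unit clause of }F\,]\vee\bigvee_{(x\to y)\in F}x\Bigr).\tag{2}$$

By acyclicity, every $A\subseteq P$ has exactly one extension $M_A$ satisfying (2). Let $M\models F$ with $M\cap P=A$. Induction along the digraph gives $M_A\subseteq M$. Therefore $M_A$ satisfies the negative clauses, the clauses over $P$ and the implications with head in $P$. It satisfies the remaining clauses by (2). So $F$ together with (2) has exactly $\mathrm{pmc}(F,P)$ models.

To encode (2), take a nice TD and a variable $y_t$ for each $y\in Y_t$. Define $y_t$ as the disjunction of:

- the variables $y_{t'}$ at children containing $y$;
- $x$, if $t$ is labelled $x\to y$;
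- $\top$, if $t$ is labelled by the unit clause $y$.

Require $y\leftrightarrow y_t$ at the highest node containing $y$. All new variables are determined, and bags grow by a factor of at most four.

Now let $F$ be in 2-CNF. We may assume that it is satisfiable. Take a variable $v_\ell$ for each literal $\ell$, and make it a projection variable if $\ell$ is over $P$. Take the following clauses, reading a unit clause as $\ell\vee\ell$:

- $v_{\neg\ell}\to v_{\ell'}$ and $v_{\neg\ell'}\to v_\ell$ for each clause $\ell\vee\ell'$;
- $\neg v_x\vee\neg v_{\neg x}$ for each variable $x$;
- $v_p\vee v_{\neg p}$ for each $p\in P$.

Every model of $F$ gives a model of the new formula. Conversely, a model of the new formula is a partial assignment that is total on $P$ and satisfies each clause of $F$ that it touches. Completing it with the values of any model of $F$ gives a model of $F$. So the projected counts agree. Bags at most double, and the previous case applies. ∎

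The next lemma removes constants by a standard symmetry argument from counting constraint satisfaction (cf. [9]).

**Lemma 2.** Suppose that $\Gamma$ expresses all relations of a language $\Delta$. Then $\mathrm{PMC}(\Delta)$ at width $k$ is solvable in polynomial time with two calls to $\mathrm{PMC}(\Gamma)$ at width $k+O(1)$.

*Proof.* Replace each constraint by its definition, with new auxiliary variables, and attach a bag of constant size for it. Remove equalities by Observation 1(b). If a variable is required to be both 0 and 1, return 0.

Otherwise add two projection variables $c_0,c_1$ to all bags. Replace each variable with a constraint $x=i$ by $c_i$, and drop that constraint. Let $N_{ij}$ count the projected models with $(c_0,c_1)=(i,j)$. We need $N_{01}$.

If all relations of $\Gamma$ are closed under complementing tuples, then $N_{10}=N_{01}$. Otherwise, choose $R\in\Gamma$ and a tuple $(i_1,\dots,i_r)\in R$ whose complement is not in $R$. Adding the constraint $R(c_{i_1},\dots,c_{i_r})$ preserves $N_{01}$ and makes $N_{10}=0$.

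One call returns $N_{00}+N_{01}+N_{10}+N_{11}$. A second call, with $c_0$ and $c_1$ identified, returns $N_{00}+N_{11}$. In both cases the difference determines $N_{01}$. ∎

The last lemma simulates clauses by cancellation. Related reductions that preserve treewidth appear in [1].

**Lemma 3.** Let $(F\cup G,P)$ have width $k$, where each clause of $G$ is over $P$ and is positive or negative. In polynomial time one can compute an instance $(F\cup G',P')$ of width $k+1$ in which $G'$ consists of implications, and $\mathrm{pmc}(F\cup G,P)$ can be recovered in polynomial time from its projected count. If all clauses of $G$ are positive, then $G'$ may instead consist of clauses $\neg x\vee\neg y$.

*Proof.* Put $\nu=|P|$. For each $c\in G$, take new projection variables $z,q_1,\dots,q_\nu$. For all variables $x$ of $c$ and all $i$, add:

- $z\to x$ and $z\to q_i$, if $c$ is negative;
- $x\to z$ and $q_i\to z$, if $c$ is positive;
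- or, in the second version, $\neg z\vee\neg x$ and $\neg z\vee\neg q_i$.

Attach a bag with $z$ and the variables of $c$, and below it the bags $\{z,q_i\}$.

One value of $z$ is always allowed and leaves all $q_i$ free. The other value fixes all $q_i$, and is allowed exactly if $c$ is false. So the gadget has $2^\nu$ solutions if $c$ is true, and $2^\nu+1$ solutions if $c$ is false. Consequently
$$\mathrm{pmc}(F\cup G',P')\equiv(-1)^{|G|}\,\mathrm{pmc}(F\cup G,P)\pmod{2^\nu+1}.$$
The required count is at most $2^\nu$, so this congruence determines it. ∎

*Proof of Theorem 3.* For affine $\Gamma$, the projected models form an affine space or the empty set, and Gaussian elimination counts them.

Flipping all variables preserves counts and widths. So of two dual cases it suffices to treat one. Instances with an empty clause have count 0 and are answered directly.

*Part (a).* Write each constraint as clauses of the appropriate type. For $f(k)=k$, apply Lemma 1.

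For $f(k)=2^k$ we encode the usual subset construction (cf. [8]). Keep the variables $P$, and take a variable $x_{t,J}$ for each node $t$ and each $J\subseteq Y_t$. It stands for $J\in\tau_t(A\cap P_{\le t})$, where $A$ is the assignment to $P$. The rules of Section 3 define it from variables at the children and from $P\cap\chi(t)$, using $O(k)$ clauses. Add the unit clause $x_{\mathrm{root},\emptyset}$. The result has $\mathrm{pmc}(F,P)$ models and width $O(2^k)$. This works for every CNF formula.

For $f(k)=k\log k$, the formula is Horn, so GRID applies with $K=\emptyset$ and only direction $0$. A *branch* of GRID starts from the root row and passes rows down the whole tree as in Listing 1. It chooses one summand at every removal node, and passes the same row to both children of a join. It is *accepting* if all clause tests succeed. By distributivity, the root counter is the sum, over accepting branches, of the product of the chosen signs.

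A row takes $O(k\log k)$ bits, and a choice takes $O(\log k)$ bits. At a node, $O(k)$ comparisons, increments and decrements of $O(\log k)$-bit numbers suffice to reject invalid choices, perform the clause test and compute the child row. So each node has a circuit with $O(k\log k)$ gates. One further bit per node records the parity of the negative signs chosen in its subtree.

Introduce variables for the choices and the gates, with clauses that define the gates and require acceptance. Models then correspond bijectively to accepting branches. The bags consisting of the variables of a node and its children have size $O(k\log k)$. Two calls, one for each parity at the root, give the answer.

*Part (b).* To *double* a projection variable $p$, add a projection variable $\bar p$ to all bags containing $p$, together with the clauses $p\vee\bar p$ and $\neg p\vee\neg\bar p$. This preserves the count. It lets us write every literal of $p$ with either sign.

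For $f(k)=k$, view the #SAT instance as a PMC instance with $P=V$. Double all variables, and make the original clauses positive. By Lemma 3, we obtain an instance of width $O(w)$ that contains only implications. Applying the second version of the lemma to the positive clauses gives instead an instance with only clauses $\neg x\vee\neg y$. By duality we can also obtain only clauses $x\vee y$. Now apply Proposition 1(a) and Lemma 2.

For $f(k)=k\log k$, apply Theorem 2 with $h=0$ and the least admissible $k$. Then $k\log k=O(w)$. Double the projection variables, and make their literals negative in the clauses from Theorem 2. The only clauses that are not Horn are now the clauses $p\vee\bar p$. Replace them by implications using Lemma 3, and shorten all clauses by Observation 1(a). This gives a Horn 3-CNF instance of width $O(k)$. Since $\Gamma$ is Horn but not IHSB−, Proposition 1(b) and Lemma 2 apply.

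For $f(k)=2^k$, apply Theorem 2 with $k=k_0$ and the least admissible $h$. Then $2^h=O(w)$. Add $B$ to every bag and shorten all clauses. This gives a 3-CNF instance of width $h+O(1)\le\log w+O(1)$, which settles the case of unrestricted CNF. For $\Gamma$, apply Proposition 1(c) and Lemma 2, which adds only a constant to the width. ∎

**Corollary 2.** Let $\Gamma$ not be affine. Then $\mathrm{PMC}(\Gamma)$ is solvable in time $2^{O(f_\Gamma(k))}n^{O(1)}$. It is solvable in time $2^{o(f_\Gamma(k))}n^{O(1)}$ if and only if #tw-ETH fails. Likewise, PMC on unrestricted CNF is solvable in time $2^{o(2^k)}n^{O(1)}$ if and only if #tw-ETH fails.

*Proof.* Combine Theorem 3(a) with the $2^wn^{O(1)}$ algorithm for #SAT [21], or with a $2^{o(w)}n^{O(1)}$ algorithm. The converse follows from Theorem 3(b). ∎

**Remark 2.** The lower bound of [12] also allows a factor $n^{o(k)}$. Apply Theorem 3(b) to a 3-CNF formula with $v$ variables and a single bag. An algorithm with runtime $2^{2^{o(k)}}n^{o(k)}$ for any language with $f_\Gamma(k)=2^k$ would then solve 3-SAT in time $2^{v^{o(1)}}$. So that form of the bound holds for all these languages, provided that 3-SAT has no such algorithm.

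## 6 Correctness of the Algorithm

The main task is to justify Line 6. Fix a grid $\sigma$ on $X$, a variable $a\in Y\setminus X$, and a family $R$ of subsets of $X\cup\{a\}$. For a signed sum $L$ of grids, let $L[R]$ be the sum of the signs of the terms that are contained in $R$.

**Lemma 4.** $L^{j,s}[R]$ equals $1$ if $\sigma_i^{j,s}\subseteq R$ for some $i$, and equals $0$ otherwise. Likewise, $L^*[R]$ indicates whether $R$ contains a lift in which $a$ is constant.

*Proof.* We have $\sigma_i^{j,s}\subseteq R$ exactly if two conditions hold. All points with $z_j<i$ must allow the value $s$ for $a$, and all points with $z_j\ge i$ must allow the value $1-s$. The first condition is preserved by decreasing $i$, and the second by increasing $i$. So the valid indices $i$ form an interval.

If this interval has $\mu\ge1$ elements, then $R$ contains exactly $\mu$ positive terms and $\mu-1$ negative terms. If it is empty, then $R$ contains no term. The same argument applies to $L^*$. ∎

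**Lemma 5.** Let $R$ be the set of models of a formula $G$ whose clauses have weight at most $1$. Then
$$\Lambda_a(\sigma)[R]=[\sigma\subseteq R-a].$$

*Proof.* Every term $\rho$ satisfies $\rho-a=\sigma$. So both sides vanish unless $\sigma\subseteq R-a$, which we now assume. In particular, every clause without $a$ holds at every point.

*Case $a\in H$.* In a clause $C\vee a$ of $G$, the part $C$ has weight $0$. So it consists of negative literals over $H$. Whether $C$ is false depends only on $z_0$, and it stays false when $z_0$ increases.

Let $i$ be the least value of $z_0$ at which some such $C$ is false, and let $i=m_0+1$ if there is none. At points with $z_0\ge i$, the extension that exists by assumption must have $a=1$. At points with $z_0<i$, any extension remains a model when $a$ is set to $0$. Hence $\sigma_i^{0,0}\subseteq R$, and Lemma 4 gives the claim.

*Case $a\in K$.* Suppose first that $L^*[R]=1$. For every $(j,s)$, the lifts with $i=0$ and $i=m_j+1$ are the two constant lifts. So every $L^{j,s}[R]$ equals $1$, and $\Lambda_a(\sigma)[R]=1$.

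Now suppose that $L^*[R]=0$. By Lemma 4, we must show that exactly one pair $(j,s)$ with $j\ge1$ has a lift contained in $R$.

Call a clause $C\vee a$ or $C\vee\neg a$ of $G$ *active* if $C$ is false at some point. Since neither constant lift lies in $R$, there are active clauses of both signs. In an active clause, $C$ has weight at most $\frac12$. So it consists of negative literals over $H$ and at most one literal over $K$. Its literals over $H$ are all false when $z_0=m_0$.

Let $Z(C)$ be the set of points at which the literal over $K$ is false, or the whole box if there is no such literal. This set is nonempty and does not depend on $z_0$. It is the whole box, an *upper part* $\{z_j\ge i\}$ or a *lower part* $\{z_j<i\}$, where $j\ge1$ and $1\le i\le m_j$. We use the following fact.

> (∗) Two sets of these forms can be disjoint only if they are an upper part and a lower part in the same direction.

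For active clauses $C\vee a$ and $C'\vee\neg a$, the sets $Z(C)$ and $Z(C')$ are disjoint. Otherwise they would share a point with $z_0=m_0$, and that point would allow neither value of $a$.

By (∗), all these sets therefore use one direction. Either all $Z(C)$ are upper parts and all $Z(C')$ are lower parts, or the reverse holds. Set $a=1$ exactly on the largest of the nested sets $Z(C)$. This is a lift. It satisfies every active clause, so it lies in $R$.

For uniqueness, take any lift $\sigma_i^{j,s}\subseteq R$ with $j\ge1$, and let $O$ be the set of points at which it sets $a=1$. The lift is not constant. So $O$ is an upper part in direction $j$ if $s=0$, and a lower part in direction $j$ if $s=1$.

Fix an active clause $C'\vee\neg a$. The points with $z_0=m_0$ show that $O$ is disjoint from $Z(C')$. By (∗), the set $Z(C')$ determines both $j$ and $s$. ∎

**Theorem 4.** In the simultaneous run for $S$, let $\tau_t^\beta$ be the tables of $F|_\beta$. Then every counter satisfies
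$$\iota_t\bigl(Q,(\sigma_\beta)_{\beta\in S}\bigr)=\sum_{\substack{A\subseteq P_{\le t}\\ A\cap\chi(t)=Q}}\ \prod_{\beta\in S}\bigl[\sigma_\beta\subseteq\tau_t^\beta(A)\bigr].$$
Consequently, (1) equals $\mathrm{pmc}(F,P)$.

*Proof.* We use induction on the tree and the rules of Section 3. At a leaf, both sides equal $1$.

At a node introducing $a$, the map $A\mapsto A\setminus\{a\}$ is a bijection between the two ranges of summation. Moreover, $\sigma_\beta\subseteq\tau_t^\beta(A)$ holds exactly if $\sigma_\beta-a\subseteq\tau_{t'}^\beta(A\setminus\{a\})$.

At a clause node, the additional condition depends only on the row. It is the test in Line 3.

At a join, $V_{\le t'}\cap V_{\le t''}=\chi(t)$. So the sets $A$ correspond bijectively to pairs of sets for the children that both agree with $Q$. A grid lies in the intersection of two tables exactly if it lies in both. Hence the sum factorizes.

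When $a\in P$ is removed, the tables do not change, and the sum splits according to whether $a\in A$.

When $a\in Y$ is removed, Observation 2 and Lemma 5 give
$$[\sigma_\beta\subseteq\tau_t^\beta(A)]=\Lambda_a(\sigma_\beta)\bigl[\tau_{t'}^\beta(A)\bigr]$$
for every $A$ and $\beta$. The terms of $\Lambda_a(\sigma_\beta)$ do not depend on $A$. Multiplying over $\beta$ and summing over $A$ therefore gives Line 6.

It follows that $N_S$ counts the common projected models of the formulas $F|_\beta$ with $\beta\in S$. A set is a projected model of $F$ exactly if it is a projected model of some $F|_\beta$. So (1) is the inclusion–exclusion formula for $\mathrm{pmc}(F,P)$. ∎

## 7 Conclusions

Under #tw-ETH, a finite Boolean language makes PMC double exponential in the treewidth exactly if it is not affine, bijunctive, Horn or dual Horn. For formulas with a given q-Horn backdoor, only the backdoor size appears in the second exponent. For every non-affine language, an asymptotically smaller exponent is equivalent to an asymptotically smaller exponent for #SAT.

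We leave open the corresponding classification over larger domains. In particular, we do not know whether every language whose satisfiability problem with constants is tractable admits projected counting in time $2^{k^{O(1)}}n^{O(1)}$.
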